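# A SHORT CONVERGENCE PROOF FOR THE MIXED SPLITTING METHOD FOR NONSYMMETRIC GENERALIZED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Beik gave sufficient conditions for the convergence of the mixed splitting iteration for saddle point systems with a positive definite (1,1)-block, a constraint block of full row rank and a symmetric positive semidefinite (2,2)-block. We prove this theorem, under the same hypotheses, by evaluating one quadratic form at an eigenvector. The proof is self-contained and needs no auxiliary lemma, case distinction, block elimination or matrix square root.*

**Keywords:** Generalized saddle point problem, mixed splitting, shift-splitting, convergence.

**MSC2010:** 65F10, 65F08.

## 1. Introduction

We are concerned with the linear system

$$\mathcal{A}u \equiv \begin{pmatrix} A & B^T \\ -B & C \end{pmatrix}\begin{pmatrix} x \\ y \end{pmatrix} = b. \tag{1}$$

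Throughout, $A\in\mathbb{R}^{n\times n}$ has a positive definite symmetric part $H=\frac12(A+A^T)$, the matrix $B\in\mathbb{R}^{m\times n}$ has rank $m$, and $C\in\mathbb{R}^{m\times m}$ is symmetric positive semidefinite.

Many iterations and preconditioners for (1) come from a shift-splitting

$$\mathcal{A}=\tfrac12(\mathcal{S}+\mathcal{A})-\tfrac12(\mathcal{S}-\mathcal{A}). \tag{2}$$

Bai et al. [2] introduced it, with $\mathcal S=\alpha I$, for positive definite systems, and Cao et al. [6] carried it over to saddle point problems. For $\mathcal S=\operatorname{diag}(\alpha I,\beta I)$ with $\alpha,\beta>0$, convergence was proved in [7] when $C=0$, in [11] when $A$ is symmetric, and in [12] for the general system (1); see also [10]. More general positive definite shifts appear in Salkuyeh and Rahimian [13], for singular problems with $C=0$, and in Cao [5]. Beik [3] started from splittings of the two diagonal blocks of $\mathcal A$ and obtained the mixed splitting (MS) method. The main result of that paper, [3, Theorem 2.1], gives sufficient conditions for its convergence.

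The closest earlier proofs follow two routes. In [3, 12, 13], the coupling term is eliminated between the two block rows of the eigenvalue equation, and the result is solved for the real part of $(\lambda-1)/(\lambda+1)$ or its negative. Ahmad and Khatun [1], who treat double saddle point systems, first prove that the coefficient matrix is positive stable. They transfer this property to the iteration matrix through a scaling by $\mathcal S^{-1/2}$ and a fractional linear map. Masoudi and Salkuyeh [9, Theorem 3.2] use the same scaling to obtain a convergence criterion in terms of eigenvectors, which would still have to be verified for (1).

This note gives a shorter proof of Beik's theorem. We normalize an eigenvector $u$ by $u^*\mathcal Su=1$ and evaluate the quadratic form of the preconditioner at $u$. Its value $p$ satisfies

$$(1+\lambda)p=1 \qquad\text{and}\qquad \operatorname{Re}(p)>\tfrac12,$$

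and these two facts give $|\lambda|<1$.

The ingredients are classical. Testing a splitting against a whole eigenvector is the device of the usual proof of the Householder–John theorem [8, Theorem 4.12]. The cancellation of $B$ in the symmetric part of $\mathcal A$ is used by Benzi and Golub [4], and the observation that the first block of an eigenvector is nonzero occurs in [3, 11, 12]. Our contribution is to combine them so that the other steps of the earlier proofs become unnecessary.

Section 2 contains the proof, a comparison with earlier arguments and a consequence for the preconditioned matrix. Section 3 concludes.

**Notations:** We write $u^*$ for the conjugate transpose, $\rho(\cdot)$ for the spectral radius, and $(x;y)$ for the column vector with blocks $x\in\mathbb C^n$ and $y\in\mathbb C^m$. SPD stands for symmetric positive definite, and $X\succ Y$ means that $X-Y$ is SPD.

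## 2. Main results

Let $A=\hat M-\hat N$ and $C=\tilde M-\tilde N$ be real splittings with $\hat M$ and $\tilde M$ nonsingular. The mixed splitting of [3] is $\mathcal A=\mathcal P-\mathcal Q$, where

$$\mathcal P=\begin{pmatrix}\hat M&\frac12B^T\\-\frac12B&\tilde M\end{pmatrix},\qquad \mathcal Q=\begin{pmatrix}\hat N&-\frac12B^T\\ \frac12B&\tilde N\end{pmatrix}.$$

The MS method is the iteration $\mathcal Pu^{(k+1)}=\mathcal Qu^{(k)}+b$, with iteration matrix $\Gamma_{MS}=\mathcal P^{-1}\mathcal Q$.

**Theorem 2.1** (Beik [3]). *Let $A$, $B$, $C$ be as in (1). Let $\hat M+\hat N$ be symmetric positive semidefinite with $\rho(\hat M^{-1}\hat N)<1$, let $\tilde M$ be SPD with $\tilde M\succ C$, and let $\tilde M+\tilde N$ be nonsingular. Then $\mathcal P$ is nonsingular and $\rho(\Gamma_{MS})<1$.*

*Proof.* The semidefinite matrix $\hat M+\hat N=\hat M(I+\hat M^{-1}\hat N)$ is nonsingular because $\rho(\hat M^{-1}\hat N)<1$, so it is SPD. So is $\tilde M+\tilde N=\tilde M+(\tilde M-C)$. Hence

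$$\mathcal S:=\mathcal P+\mathcal Q=\operatorname{diag}(\hat M+\hat N,\ \tilde M+\tilde N)$$

is SPD. Since $2\mathcal P=\mathcal S+\mathcal A$ and the symmetric part of $\mathcal A$ is $\operatorname{diag}(H,C)$, every $u=(x;y)$ satisfies

$$2\operatorname{Re}(u^*\mathcal Pu)=u^*\mathcal Su+x^*Hx+y^*Cy. \tag{3}$$

The right-hand side is positive for $u\neq0$, so $\mathcal P$ is nonsingular.

Now let $\mathcal Qu=\lambda\mathcal Pu$ with $u^*\mathcal Su=1$, and put $p=u^*\mathcal Pu$. Then

$$(1+\lambda)p=u^*(\mathcal P+\mathcal Q)u=1. \tag{4}$$

If $x$ were zero, the first block row of $\mathcal Qu=\lambda\mathcal Pu$ would read $(1+\lambda)B^Ty=0$. By (4) and the rank of $B$, this would give $u=0$. Thus $x\ne0$, and (3) yields $\operatorname{Re}(p)>\frac12$. In other words, $p$ is closer to $1$ than to $0$, and so

$$|\lambda|\,|p|=|1-p|<|p|.$$

Hence $|\lambda|<1$. $\square$

**Remark 2.1.** The proof dispenses with the following steps of the earlier arguments.

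- *Preliminary exclusion of eigenvalues.* The values $\lambda=\pm1$ are treated beforehand in [3, Lemma 2.1], [12, Lemma 1] and [13, Lemmas 2 and 3], as are the corresponding values in the proof of [1, Theorem 4.1]. Here $\lambda\neq-1$ is visible in (4), and $\lambda=1$ needs no attention. In particular, the nonsingularity of $\mathcal A$, which [3] imports from [4], is not used. It follows from the theorem, since $\mathcal A=\mathcal P(I-\Gamma_{MS})$.
- *Case distinctions.* The case $y=0$ is handled separately in [3], and the case $Bx=0$ in [12].
- *Block elimination.* The two block equations are combined in [3, 12, 13]. We never write down the second one.
- *An auxiliary eigenvalue problem.* The route of [1] needs a positive stability result (Proposition 2.4), its transfer to $\mathcal S^{-1}\mathcal A$ by a matrix square root (Lemma 4.1), and a map between two spectra (Theorem 4.1).

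The inequality $|1-p|<|p|$ expresses the same plane geometry as the fractional linear maps in those papers. However, $p$ is defined directly from $u$, so no denominator has to be checked, and its real part is read off from (3). This comparison does not cover [5, 10], whose proofs we have not examined.

**Remark 2.2.** The hypotheses on the two splittings served only to show that $\mathcal S$ is SPD, so the conclusion holds whenever it is. This covers the choice

$$\hat M=\tfrac12(P+A),\quad \hat N=\tfrac12(P-A),\quad \tilde M=\tfrac12(Q+C),\quad \tilde N=\tfrac12(Q-C)$$

of [3, Remark 2.5] for all SPD matrices $P$ and $Q$, since then $\mathcal S=\operatorname{diag}(P,Q)$. For this choice the hypothesis $\tilde M\succ C$ holds only when $Q\succ C$, so the extra generality is useful.

The eigenvalue inclusion of [3, Proposition 2.1], proved there by a second block computation, now follows in the standard way (compare [13, Section 4]).

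**Proposition 2.1.** *Let $A$, $B$, $C$ be as in (1), let $\gamma,\beta>0$, and let*

$$\mathcal P=\frac12\begin{pmatrix}\gamma H+A&B^T\\-B&\beta I+C\end{pmatrix}.$$

*Then every eigenvalue $z+iw$ of $\mathcal P^{-1}\mathcal A$, with $z,w\in\mathbb R$, satisfies $z^2+w^2<2z$. In particular, $z>0$, $z^2+w^2<4$ and $|w|<\sqrt{2z}$.*

*Proof.* Remark 2.2 with $P=\gamma H$ and $Q=\beta I$ gives $\rho(\Gamma_{MS})<1$. Since $\mathcal P^{-1}\mathcal A=I-\Gamma_{MS}$, we have $(1-z)^2+w^2<1$, which is the first inequality. It forces $0<z<2$, and the others follow. $\square$

## 3. Conclusions

Under Beik's hypotheses, the mixed splitting of (1) is a shift-splitting (2) with a block diagonal SPD shift. Its convergence follows from the two identities (3) and (4) together with the full row rank of $B$. The same argument shows that the preconditioner and the coefficient matrix are nonsingular, so no earlier result on saddle point matrices is required.
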